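\documentclass[12pt]{article}
\usepackage{times,fullpage,parskip,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CONN}{\mathrm{CONN}}

\title{On the Cost of Bounded Reading in Monotone Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone circuit is syntactically read-$k$ if no monomial that it produces uses a variable more than $k$ times. It is semantically read-$k$ if this is required of only one monomial for each minterm. For $k=1$ the syntactic condition is decomposability, the property behind the tractability of Sum Product Networks and DNNFs. Jukna asked whether the semantic model can be super-polynomially more efficient than the syntactic one, and whether each additional read gives a super-polynomial gain.

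We answer both questions positively. Connectivity between two terminals in an explicit graph with $N$ edges has semantically read-once circuits of size $O(N^2)$, but needs syntactically read-$k$ circuits of size $2^{\Omega(N/k)}$ for every $k$. A general simulation shows that this exponent is optimal. On the complete graph with $n$ vertices, polynomial size becomes possible at $k=\Theta(n/\log n)$. We also show that the DNNF size of two-terminal connectivity is governed by treewidth in every undirected graph, with a tight exponent for planar graphs. Finally, for every $k$ we give a read-$(k+1)$ CNF which needs semantically read-$k$ circuits of size exponential in its number of variables.
\end{abstract}

\section{Introduction}

A circuit is decomposable if the two sides of each product involve disjoint sets of variables. This condition underlies both Sum Product Networks (SPNs) \citep{PD} and Boolean circuits in decomposable negation normal form (DNNFs) \citep{Dar}. It is a condition on \emph{all} of the monomials which the circuit produces, including those that have no effect on the Boolean function it computes.

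Natural algorithms often satisfy something weaker. The Bellman--Ford circuit, which decides whether two vertices $s$ and $t$ are connected, produces a monomial for each walk from $s$ to $t$ up to a given length. The monomials that matter are the simple paths, and these use each edge once. The others may use an edge many times, but they do no harm, since every walk contains a path.

Jukna \citep{Juk} captured this distinction with his \emph{semantically} and \emph{syntactically} read-$k$ circuits. He showed that semantically read-once circuits have the same power as $(\min,+)$ circuits for the corresponding minimization problem, and that a second read can save an exponential factor. Two questions were left open in \citep[Section 9]{Juk}. Can semantically read-$k$ circuits be super-polynomially smaller than syntactically read-$k$ ones, even for $k=1$? And does the gap between one and two reads recur between $k$ and $k+1$ reads?

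In this work we settle both. We start from the method by which Martens and Medabalimi \citep[Section 9]{MM} proved that the uniform spanning tree distribution needs large decomposable SPNs. They write the network as a short sum of products in which each factor sees only part of the edge set. Since no product may accept a bad graph, its factors have to be conservative, and a random walk argument shows that they then accept very few good graphs. The feature we need is that their products are balanced according to the edges which a factor \emph{can see}, as opposed to the edges which it uses on a given input. This is where the semantic and syntactic models differ.

Our contributions are organized as follows.

In Section \ref{sec:cap} we give upper bounds. In particular, a semantically read-once circuit on $N$ variables can always be made syntactically read-$k$ at a cost of $2^{O(N/k)}$ times a polynomial.

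In Section \ref{sec:dec} we extend the decomposition of \citep{MM} to circuits which are not decomposable.

In Section \ref{sec:main} we prove our main result, a lower bound for $s$--$t$ connectivity which matches this simulation for every $k$. It shows that any polynomial size monotone circuit for connectivity on $n$ vertices must, like Bellman--Ford, produce a monomial in which some edge occurs $\Omega(n/\log n)$ times.

In Section \ref{sec:tw} we show that for $k=1$ an exponential lower bound holds for any undirected graph with a large grid minor between its terminals.

Finally, in Section \ref{sec:hier} we separate $k$ reads from $k+1$ reads, in both models at once.

\section{Definitions and Notation}\label{sec:def}

\subsection{Read-$k$ circuits}

A \emph{monotone circuit} $\Phi$ has input nodes labeled by variables $x_e$, and $\vee$ and $\wedge$ gates of fan-in two. Its \emph{size} is its number of nodes. Reading $\vee$ as $+$ and $\wedge$ as $\times$ gives its \emph{formal polynomial} $q_\Phi$.

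We write $\deg_e(u)$ for the degree of $x_e$ in the polynomial at the node $u$, and $\deg_e(\Phi)$ for its value at the output. These degrees add at $\wedge$ gates and combine by maximum at $\vee$ gates. We allow constants, of degree 0, during constructions. Eliminating them in the usual way increases neither the size nor any degree.

An \emph{implicant} of a monotone function is a set of variables which forces the value 1 when they are all set to 1. A \emph{minterm} is a minimal implicant. We call a monomial an implicant if its set of variables is one.

\begin{definition}[\citep{Juk}]
A monotone circuit $\Phi$ computing $f$ is \emph{syntactically read-$k$} if $\deg_e(\Phi)\le k$ for all $e$. It is \emph{semantically read-$k$} if each minterm of $f$ is the set of variables of some monomial of $q_\Phi$ whose exponents are all at most $k$.
\end{definition}

The first condition implies the second.

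A \emph{parse tree} is obtained by unfolding $\Phi$ from a node, keeping both children of each $\wedge$ gate and one child of each $\vee$ gate. The monomials of $q_\Phi$ are the products of the leaves of the parse trees rooted at the output. In a \emph{partial parse tree} the unfolding may also stop at some gates, which we call \emph{holes}. Its \emph{type} consists of the node of $\Phi$ at its root and the multiset of gates at its holes. Its monomial is the product of its variable leaves.

\subsection{Relationship to DNNFs and SPNs}

A DNNF is an $(\vee,\wedge)$ circuit over literals in which the subcircuits entering any $\wedge$ gate have pairwise disjoint sets of variables. A decomposable SPN is its arithmetic counterpart, with non-negative weights on the sums and non-negative univariate functions at the leaves. It is known that negative literals do not help such circuits to compute monotone functions \citep{Kri}. We use this in the following form.

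\begin{proposition}\label{prop:dnnf}
Let $f$ be monotone and non-constant. Suppose that a DNNF with $S$ wires computes $f$, or that a decomposable SPN with $S$ wires is positive exactly on $f^{-1}(1)$. Then $f$ has a syntactically read-once monotone circuit of size $O(S)$.
\end{proposition}

So each of our lower bounds for $k=1$ applies to both of these models.

\subsection{Graphs}

Graphs are simple and undirected unless we say otherwise. For a graph $G$ with distinct terminals $s$ and $t$, the function $\CONN_G$ has a variable for each edge, and equals 1 when the edges set to 1 contain an $s$--$t$ path. Its minterms are the simple $s$--$t$ paths.

An \emph{$(n,d,\lambda)$-graph} is a $d$-regular graph on $n$ vertices whose adjacency eigenvalues, apart from the first, are at most $\lambda$ in absolute value. Note that $\lambda\ge1$ if there is an edge. The expander mixing lemma \citep{AC} says that the number $e(A,B)$ of adjacent pairs in $A\times B$ satisfies
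\begin{equation}\label{eq:mix}
\bigl|\,e(A,B)-d|A||B|/n\,\bigr|\le\lambda\sqrt{|A||B|}.
\end{equation}
For each even $d\ge4$ and all sufficiently large $n$, such a graph with $\lambda\le3\sqrt d$ can be constructed in polynomial time \citep{Alon}.

\section{Capabilities of Read-$k$ Circuits}\label{sec:cap}

It is known that connectivity is easy in the semantic model. This follows from the Bellman--Ford algorithm and \citep[Theorem 2]{Juk}. A small change to the recurrence gives a further property.

\begin{proposition}\label{prop:bf}
If $G$ is connected, with $n$ vertices and $N$ edges, then $\CONN_G$ has a semantically read-once circuit of size $O(nN)$. Moreover, the two functions entering any $\wedge$ gate of this circuit depend on disjoint sets of variables.
\end{proposition}

Circuits with the latter property are called \emph{multilinear} in \citep{Juk}. Our lower bounds will therefore also separate multilinear Boolean circuits from DNNFs.

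Next we bound the cost of enforcing the syntactic condition. The proof applies the color-coding method of Alon, Yuster and Zwick \citep{AYZ} separately to at most $k$ parts of a parse tree. A similar trade of time against repetitions is known for the problem of finding long paths \citep{ABGH}.

\begin{theorem}\label{thm:sim}
Suppose that $f$ has $N$ variables, minterms of size at most $L$, and a semantically read-once circuit of size $S$. Then for every $k\ge1$ it has a syntactically read-$k$ circuit of size $2^{O(L/k)}(SN)^{O(1)}$.
\end{theorem}

Lastly, standard dynamic programming handles graphs of small treewidth.

\begin{proposition}\label{prop:tw}
If $G$ is connected, with $N$ edges and treewidth $w$, then $\CONN_G$ has a syntactically read-once circuit of size $2^{O(w)}N$.
\end{proposition}

\section{Decomposing Monotone Circuits}\label{sec:dec}

The decomposition in \citep{MM} uses products of two factors over a balanced partition of the variables. Its analogue for DNNFs appears in \citep{BCMS}. When variables may be read several times there is no such partition. We instead cut at many gates, as Borodin, Razborov and Smolensky \citep{BRS} did for branching programs, and we measure a gate by the sum of its degrees.

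\begin{theorem}\label{thm:dec}
Let $\Phi$ be a monotone circuit of size $S$ computing $f$, let $D=\sum_e\deg_e(\Phi)$, and let $p\ge1$ be an integer. There is a family of at most $(3S)^{4p}$ lists $(g_1,\dots,g_j)$ of monotone functions, each satisfying
\[
g_1\wedge\dots\wedge g_j\le f,
\]
such that every monomial $\mu$ of $q_\Phi$ has the following two properties.
\begin{enumerate}
\item[(a)] For some list, $\mu$ is an implicant of every $g_i$, each $g_i$ depends on at most $\max(1,D/p)$ variables, and for each $e$ at most $\deg_e(\Phi)$ of the $g_i$ depend on $x_e$.
\item[(b)] For some list, $\mu=\mu_1\cdots\mu_j$, where $\mu_i$ is an implicant of $g_i$ of total degree at most $\max(1,\deg(\mu)/p)$.
\end{enumerate}
\end{theorem}

In particular, $f$ is the disjunction of the conjunctions that occur in (a).

\section{Separating Semantic From Syntactic Reading}\label{sec:main}

The classical lower bounds for functions such as spanning trees and perfect matchings \citep{JS} hold for $(\min,+)$ circuits, as do the recent bounds for connectivity problems in \citep{KN}. They therefore apply to the semantic model, and by Proposition \ref{prop:bf} no such argument can work for $\CONN_G$. For branching programs with negations, semantic and syntactic reading have been separated \citep{BJS}, but this does not give a separation for monotone circuits. We know of no earlier super-polynomial lower bound on the DNNF size of $s$--$t$ connectivity.

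\subsection{Main lower bound result}

Given a graph $H$, let $H^+$ be obtained by adding terminals $s$ and $t$ and joining each of them to every vertex of $H$. Throughout this section $\delta=2^{-27}$. We have not tried to optimize the constants.

\begin{theorem}\label{thm:main}
Let $H$ be an $(n,d,\lambda)$-graph with $d\ge1$ and $\lambda\le\delta d$. For every $k\ge1$, any syntactically read-$k$ circuit for $\CONN_{H^+}$ has size at least $\frac13\,2^{cn/k}$, where $c=2^{-58}$.
\end{theorem}

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item There are explicit functions of $N$ variables which have semantically read-once circuits of size $O(N^2)$, but need syntactically read-$k$ circuits of size $2^{\Omega(N/k)}$ for every $k$, and DNNFs of size $2^{\Omega(N)}$.
\item The smallest syntactically read-$k$ circuit for $s$--$t$ connectivity on the complete graph with $n$ vertices, directed or undirected, has size between $2^{\Omega(n/k)}$ and $2^{O(n/k)}n^{O(1)}$.
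\end{enumerate}
\end{corollary}

By Theorem \ref{thm:sim}, no function can improve on the exponent in the first part by more than a constant factor and an additive logarithmic term.

The proof of Theorem \ref{thm:main} has two steps. Theorem \ref{thm:dec} expresses the function through $S^{O(k)}$ conjunctions whose factors each see a small constant fraction of the edges. We then show that such a conjunction accepts an exponentially small fraction of the long paths, \emph{however many factors it has and however they overlap}. Because this second step does not involve $k$, the final bound has the right dependence on $k$.

\subsection{Counting the accepted paths}

Let $H$ be as in Theorem \ref{thm:main}. Since $\lambda\ge1$, we have $n>d\ge1/\delta$. Put $L=\lfloor n/2\rfloor$. A \emph{long path} is a sequence $v_0,\dots,v_L$ of distinct vertices of $H$ in which consecutive vertices are adjacent. We identify it with the input whose edges are those of the path $s,v_0,\dots,v_L,t$.

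There are many long paths. Our proof of this uses the depth-first search argument of Ben-Eliezer, Krivelevich and Sudakov \citep{BKS}.

\begin{lemma}\label{lem:many}
There are at least $(d/64)^L$ long paths.
\end{lemma}

On the other hand, the edges seen by one factor form a graph which is sparse everywhere.

\begin{lemma}\label{lem:orient}
Any set of at most $\delta^2dn$ edges of $H$ can be oriented so that every out-degree is at most $2\delta d$.
\end{lemma}

Now consider a conjunction which implies connectivity. For each $s$--$t$ cut, one particular factor must insist that the cut be crossed. (This is the same observation that drives the game of Karchmer and Wigderson \citep{KW}.) Each initial segment of a path defines a cut which the path crosses exactly once, so the crossing edge must be visible to the factor responsible for that cut. After we orient the edges visible to this factor, the step becomes easy to predict either when the path is revealed from its beginning, or when it is revealed from its end. One of these two directions works for at least half of the steps. This gives the following bound.

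\begin{lemma}\label{lem:few}
Suppose $g_1,\dots,g_j$ are monotone, each depends on at most $\delta^2dn$ variables, and $g_1\wedge\dots\wedge g_j\le\CONN_{H^+}$. Then their conjunction accepts at most $n\,2^{n+L}(2\delta)^{L/2}d^L$ long paths.
\end{lemma}

We can now prove Theorem \ref{thm:main}. The graph $H^+$ has $dn/2+2n\le dn$ edges, so a syntactically read-$k$ circuit of size $S$ has $D\le kdn$. Apply Theorem \ref{thm:dec}(a) with $p=2^{54}k$, noting that $\max(1,D/p)\le\delta^2dn$. By Lemmas \ref{lem:many} and \ref{lem:few}, the fraction of the long paths accepted by one conjunction is at most
\[
n\,2^{n+L}\,2^{-13L}\,2^{6L}=n\,2^n\,2^{-6L}\le2^{-L},
\]
where we used $n2^n\le2^{2n-1}\le2^{4L+1}\le2^{5L}$. Every long path is accepted by some conjunction. Hence $(3S)^{4p}\ge2^L\ge2^{n/4}$, which is the claimed bound.

\section{Treewidth Analysis}\label{sec:tw}

In an acyclic directed graph, reachability has a small decomposable circuit regardless of treewidth. Amarilli, van Bremen and Meel \citep{ABM} used this to approximate the two-terminal reliability of such graphs. We show that undirected graphs behave quite differently, even when they are planar.

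The closest earlier result that we know is that of de Colnet and Mengel \citep{CM}. For graphs of bounded degree, they proved a DNNF lower bound, exponential in the treewidth, for the function which prescribes the parity of every degree. The function $\CONN_G$ is the upward closure of such a function. Taking the upward closure can only make DNNFs smaller, so their bound does not transfer.

Edges outside the block of $G+st$ containing $st$ lie on no simple $s$--$t$ path. We therefore lose nothing by assuming that $G+st$ is 2-connected.

\begin{theorem}\label{thm:grid}
If $G+st$ is 2-connected and $G$ has an $M\times M$ grid minor, then any syntactically read-once circuit for $\CONN_G$ has size $2^{\Omega(M)}$.
\end{theorem}

A graph of treewidth $w$ has a grid minor of side $\Omega(w^{1/10})$ \citep{CT}, and of side $\Omega(w)$ if it is planar \citep{RST}. With Propositions \ref{prop:dnnf} and \ref{prop:tw} this gives the following.

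\begin{corollary}
Suppose $G+st$ is 2-connected, and $G$ has $N$ edges and treewidth $w$. The smallest DNNF for $\CONN_G$ has size between $2^{\Omega(w^{1/10})}$ and $2^{O(w)}N$. If $G$ is planar, the lower bound is $2^{\Omega(w)}$.
\end{corollary}

\subsection{Constructing the hard instance}

Let $\Gamma$ be the grid on $\{1,\dots,4m\}^2$, with the terminals $s'=(4m-2,4m)$ and $t'=(4m-1,4m)$ in its top row.

\begin{lemma}\label{lem:route}
If $G$ is as in Theorem \ref{thm:grid} and $M\ge3(4m+4)$, then $\CONN_\Gamma$ can be obtained from $\CONN_G$ by fixing variables.
\end{lemma}

Partition the vertices of $\Gamma$ into $2\times2$ \emph{tiles}, and the tiles into $2\times2$ \emph{cells}. A tile is \emph{inner} if its cell is in neither the top row nor the rightmost column of cells. A \emph{domino} is a pair of adjacent inner tiles. Its \emph{rim} is the 8-cycle which bounds its $2\times4$ rectangle of vertices.

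Rims containing edges of both colors, which we call dichromatic, will play the role of the constraint triangles of \citep{MM}.

\begin{lemma}\label{lem:rims}
Let $m\ge11$. If the edges of $\Gamma$ are colored red and blue, with at least a third of them in each color, then at least $m/4$ rims are dichromatic.
\end{lemma}

\subsection{Constraints from dichromatic cycles}

A \emph{necklace} is a subgraph consisting of disjoint cycles, called \emph{beads}, joined in series by paths from $s'$ to $t'$, where each bead is entered and left at different vertices. Each bead thus has two \emph{sides}, and an $s'$--$t'$ path in the necklace is a choice of one side of each bead.

\begin{proposition}\label{prop:bead}
Suppose $g$ depends only on red edges, $h$ depends only on blue edges, and $g\wedge h\le\CONN_\Gamma$. Fix a necklace and a dichromatic bead in it. Then all $s'$--$t'$ paths in this necklace which are accepted by $g\wedge h$ use the same side of that bead.
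\end{proposition}

Any fixed necklace has a balanced coloring with almost no dichromatic beads. So we choose the necklace at random, by following the contour of a random spanning tree of the cells.

\begin{lemma}\label{lem:neck}
There is a distribution over necklaces with the following property. Among any $K$ rims there are at least $K/14$ for which the events of being a bead are independent, and each has probability at least $1/32$.
\end{lemma}

Together these statements show that one product accepts a random path in a random necklace with probability $2^{-\Omega(m)}$. Theorem \ref{thm:grid} follows, and the calculation is given in the appendix.

\section{A Hierarchy of Reads}\label{sec:hier}

Jukna \citep[Lemma 8]{Juk} separated one read from two. Thathachar \citep{Tha} proved a hierarchy for syntactic read-$k$ branching programs, but that result covers neither circuits nor semantic reading. We prove the following.

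\begin{theorem}\label{thm:hier}
For every $k\ge1$ and infinitely many $N$ there is an explicit monotone CNF on $N$ variables such that:
\begin{enumerate}
\item Each variable occurs at most $k+1$ times, so the CNF is a syntactically read-$(k+1)$ circuit of size $O(kN)$.
\item Any semantically read-$k$ circuit for the same function has size $2^{\Omega(N/k^9)}$.
\end{enumerate}
\end{theorem}

Here the clauses take the place of the cuts in Section \ref{sec:main}. In each conjunction from Theorem \ref{thm:dec}(b), every clause has a factor which is responsible for it, and no factor is responsible for many clauses. We arrange the CNF so that the $k+1$ clauses of a typical variable then belong to $k+1$ different factors. If that variable is the only one satisfying these clauses, it has to be read $k+1$ times.

\section{Discussion and future directions}

The non-simple walks produced by the Bellman--Ford circuit contribute nothing to the function it computes. We have shown that no small monotone circuit can do without monomials of this kind, and we have determined how much repetition is needed at each size. Some questions remain:
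\begin{itemize}
\item Is the DNNF size of $\CONN_G$ always $2^{\Omega(w)}$ when $G+st$ is 2-connected?
\item What is the trade-off between size and $k$ on the planar grid? The proof in Section \ref{sec:main} needs expansion, and the one in Section \ref{sec:tw} needs $k=1$.
\item What happens for $k\ge2$ if negations are allowed? Paths are then no longer hard inputs, since two reads suffice to check the parity of every degree.
\end{itemize}
Our separation of multilinear Boolean circuits from DNNFs relies on absorption. It does not settle the corresponding question about semantically and syntactically multilinear \emph{arithmetic} circuits.

\appendix

\section{Proofs for Section \ref{sec:def}}

\begin{proof}[Proof of Proposition \ref{prop:dnnf}]
Given an SPN, delete the wires of weight zero, replace sums and products by $\vee$ and $\wedge$, and replace each leaf by the literal or constant which describes its support. This gives a DNNF for $f$.

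Given a DNNF, make its gates binary and replace each negative literal by 1. The result is monotone, syntactically read-once, and accepts $f^{-1}(1)$. In any parse tree of the DNNF the literals involve distinct variables. So if the tree has no leaf 0, then $f$ accepts the input whose ones are exactly its positive literals. Since $f$ is monotone, these positive literals form an implicant. Thus the new circuit accepts nothing outside $f^{-1}(1)$.
\end{proof}

\section{Proofs for Section \ref{sec:cap}}

\begin{proof}[Proof of Proposition \ref{prop:bf}]
Put $B_{s,i}=1$ for all $i$. For $v\ne s$ put $B_{v,0}=0$ and
\[
B_{v,i}=B_{v,i-1}\vee\bigvee_{u:\,uv\in E(G)}x_{uv}\wedge(B_{u,i-1}\vee B_{v,i-1}).
\]
By induction, $B_{v,i}$ says that $v$ is within distance $i$ of $s$ in the input graph, and every simple $s$--$v$ path with at most $i$ edges occurs in it as a multilinear monomial. The output is $B_{t,n-1}$.

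The function $B_{u,i-1}\vee B_{v,i-1}$ says that the set $\{u,v\}$ is within distance $i-1$ of $s$. A shortest path to this set does not use the edge $uv$, so the function does not depend on $x_{uv}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
We may assume $k\le N$. Put $a_0=\lceil k/4\rceil$ and $\ell=\lceil L/a_0\rceil\le4L/k+1$.

For a node $u$, let $A_u$ be the disjunction of the multilinear monomials of degree at most $\ell$ of parse trees rooted at $u$. Define $A_{u,v}$ in the same way from partial parse trees with root $u$ and a single hole $v$. In particular $A_{u,u}=1$.

These functions have syntactically read-once circuits of total size $2^{O(\ell)}(SN)^{O(1)}$. To see this, fix a coloring of the variables with $\ell$ colors. For each root, each choice of a hole or of no hole, and each set $C$ of colors, create a gate for the disjunction over the trees whose variable leaves use exactly the colors in $C$, once each. At a $\vee$ gate the recurrence ranges over the two children. At a $\wedge$ gate it ranges over the partitions $C=C_1\sqcup C_2$ and over the side containing the hole. The subcircuit for $C$ involves only variables with colors in $C$, so it is syntactically read-once. Finally, take the disjunction over all $C$, and over a family of $2^{O(\ell)}\log(2N)$ colorings such that each set of at most $\ell$ variables is colored injectively by one of them \citep{AYZ}.

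Now put $B_u^1=A_u$, and for $2\le j\le k$ put
\[
B_u^j=B_u^{j-1}\vee\bigvee_{v=v_1\wedge v_2}\ \bigvee_{\substack{j_1+j_2=j-1\\ j_1,j_2\ge1}}A_{u,v}\wedge B_{v_1}^{j_1}\wedge B_{v_2}^{j_2}.
\]
By induction $B_u^j$ is syntactically read-$j$ and implies the function computed at $u$.

Let $J(1)=1$ and $J(a)=4a-5$ for $a\ge2$. We claim that a multilinear monomial of a parse tree rooted at $u$ with $b$ leaves is an implicant of $B_u^{J(a)}$, where $a=\lceil b/\ell\rceil$. This is clear for $a=1$. Otherwise, choose a lowest node $v$ of the tree with more than $(a-1)\ell$ leaves below it. It is a $\wedge$ gate, and fewer than $\ell$ leaves lie outside its subtree. The values $a_1,a_2$ for its children satisfy $a_1,a_2\le a-1$ and $a_1+a_2\le a+1$. So $1+J(a_1)+J(a_2)$ is at most $3$, $4a-7$ or $4a-5$, according to whether both, one or neither of the $a_i$ equal 1. The claim follows by induction.

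Every minterm has such a parse tree with $a\le a_0$, and $J(a_0)\le k$. Hence $B_u^k$ computes $f$ when $u$ is the output.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tw}]
A graph connects $s$ to $t$ if and only if it contains an edge set whose vertices of odd degree are exactly $s$ and $t$.

Take a rooted binary tree decomposition of width $w$ with $O(N)$ bags, in which each edge is assigned to its own leaf. Add $s$ and $t$ to every bag. Create a gate for each bag and each subset $J$ of it. At the leaf of an edge $uv$, the gate is 1 for $J=\varnothing$, is $x_{uv}$ for $J=\{u,v\}$, and is 0 otherwise. At any other leaf it is 1 for $J=\varnothing$ and 0 otherwise. At an internal bag it is the disjunction, over $J_1\triangle J_2=J$, of the conjunction of the children's gates for $J_1$ and $J_2$. The output is the root's gate for $\{s,t\}$.

Every monomial of a gate for $J$ is an edge set whose odd vertices are $J$. Conversely, the part of an $s$--$t$ path assigned below a bag has all of its odd vertices in that bag, so each such path is produced. The two children involve disjoint sets of edges, and the size is $O(4^wN)$.
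\end{proof}

\section{Proofs for Section \ref{sec:dec}}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
For a type $\tau$, let $g_\tau$ be the disjunction of the monomials of all partial parse trees of type $\tau$.

\emph{The family.} Take a parse tree $T$ rooted at the output, and mark at most $p$ of its non-leaf nodes. Deleting the marked nodes leaves at most $2p+1$ components. Each component is a partial parse tree, whose holes are the marked nodes immediately below it. If their types are $\tau_1,\dots,\tau_j$, we put the list $(g_{\tau_1},\dots,g_{\tau_j})$ in our family. The monomial of $T$ is the product of the monomials of the components, and the $i$-th of these is an implicant of $g_{\tau_i}$.

A list can be specified by writing each root followed by its holes, with a flag to distinguish roots from holes. Each marked node is a hole of at most one component, so this takes at most $3p+1\le4p$ symbols from an alphabet of size $2S$. There are thus at most $(2S+1)^{4p}\le(3S)^{4p}$ lists.

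Suppose an input satisfies every $g_{\tau_i}$. Replace each component by a partial parse tree of the same type whose variable leaves are all true, and keep the marked nodes. This gives a parse tree of $\Phi$ whose leaves are all true. So the conjunction implies $f$.

\emph{Choosing the marks.} Let $T$ be a parse tree for $\mu$. Suppose its nodes have non-negative weights of total $W$, with weight 1 on each leaf, and put $\theta=\max(1,W/p)$. While the remaining tree has weight greater than $\theta$, mark a lowest node whose remaining subtree has weight greater than $\theta$, and set that subtree aside. This marks at most $p$ nodes, none of which is a leaf of $T$. Every resulting component has weight at most $\theta$.

Giving weight 0 to all non-leaf nodes proves (b).

For (a), define for each node $u$ of a partial parse tree, other than a hole,
\[
\omega_e(u)=\deg_e(u)-\sum_{v\text{ a child of }u\text{ in the tree}}\deg_e(v).
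\]
This is a non-negative integer, and it equals 1 at a leaf labeled $x_e$. Its sum over a partial parse tree with root $u$ and holes $v_1,\dots,v_b$ telescopes to
\[
c_e(\tau)=\deg_e(u)-\deg_e(v_1)-\dots-\deg_e(v_b),
\]
which depends only on the type $\tau$. So $g_\tau$ can depend on $x_e$ only if $c_e(\tau)\ge1$.

Give each node $u$ of $T$ the weight $\sum_e\omega_e(u)$. Then $W=D$, and a component of type $\tau$ has weight $\sum_ec_e(\tau)$. Hence each $g_{\tau_i}$ depends on at most $\theta$ variables. Also $\sum_ic_e(\tau_i)\le\sum_{u\in T}\omega_e(u)=\deg_e(\Phi)$, which bounds the number of factors depending on $x_e$.
\end{proof}

\section{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Lemma \ref{lem:many}]
Let $a=\lceil n/4\rceil$. By \eqref{eq:mix}, any two disjoint sets of size $a$ are joined by at least $a(da/n-\lambda)\ge dn/32$ edges. Keep each edge independently with probability $64/d$. The probability that some such pair is left with no edge is at most $3^ne^{-2n}\le1/2$.

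Suppose this does not happen, and run depth-first search on the whole of the retained graph. At all times the stack is a path, and no edge joins a finished vertex to an unvisited one. The number of unvisited vertices minus the number of finished vertices falls from $n$ to $-n$ in unit steps. When it is zero, both sets have fewer than $a$ vertices. The stack then has more than $n/2$ vertices, and so at least $L+1$.

Since a path can be traversed in two directions, the expected number of retained long paths is at least 1. Each long path is retained with probability $(64/d)^L$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:orient}]
Let $F$ be the edge set and $U$ a non-empty set of vertices. If $|U|\le\delta n$, then by \eqref{eq:mix} the average degree of $F$ inside $U$ is at most $d|U|/n+\lambda\le2\delta d$. If $|U|>\delta n$, it is at most $2|F|/|U|\le2\delta d$. So we can repeatedly remove a vertex with at most $2\delta d$ remaining edges of $F$, orienting these edges away from it.
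\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:few}]
For $U\subseteq V(H)$, let $y^U$ be the input consisting of all edges of $H^+$ which do not cross the cut between $U\cup\{s\}$ and its complement. Since $\CONN_{H^+}(y^U)=0$, we can fix a factor $g_U$ with $g_U(y^U)=0$. Let $F_U$ be the set of edges of $H$ on which $g_U$ depends, with a fixed orientation from Lemma \ref{lem:orient}. These choices depend only on the set $U$.

Let $P=(v_0,\dots,v_L)$ be an accepted long path. For $1\le i\le L$ put $U_i=\{v_0,\dots,v_{i-1}\}$. The only edge of $P$ crossing the corresponding cut is $e_i=v_{i-1}v_i$. By monotonicity,
\[
g_{U_i}(P-e_i)\le g_{U_i}(y^{U_i})=0,\qquad\text{while}\qquad g_{U_i}(P)=1.
\]
So $e_i\in F_{U_i}$. Call step $i$ \emph{forward} if $e_i$ is oriented from $v_{i-1}$ to $v_i$ in $F_{U_i}$, and \emph{backward} otherwise. We count the accepted paths for each of the $2^L$ patterns of forward and backward steps.

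If at least $L/2$ steps are forward, reveal $v_0,v_1,\dots,v_L$ in this order. When $v_i$ is to be revealed we know $U_i$ and $v_{i-1}$. So there are at most $2\delta d$ choices at a forward step, and at most $d$ at any other step. This gives at most $n(2\delta)^{L/2}d^L$ paths.

Otherwise, first reveal the set $\{v_0,\dots,v_L\}$, and then reveal $v_L,v_{L-1},\dots,v_0$ in this order. When $v_{i-1}$ is to be revealed we know $v_i$, and we know $U_i$, since it consists of the vertices of the set which have not yet been listed. At a backward step $v_{i-1}$ is an out-neighbor of $v_i$ in $F_{U_i}$, so there are at most $2\delta d$ choices. This gives at most $2^nn(2\delta)^{L/2}d^L$ paths.

Summing over the patterns proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
For the first part take $d=2^{58}$ and $\lambda\le3\sqrt d\le\delta d$, so that $H^+$ has $N=\Theta(n)$ edges. Apply Theorem \ref{thm:main} and Propositions \ref{prop:dnnf} and \ref{prop:bf}.

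For the second part take $H=K_{n-2}$, which has $\lambda=1$. Then $H^+$ is $K_n$ without the edge $st$, whose variable we set to 0. A syntactically read-$k$ circuit for the directed problem gives a syntactically read-$2k$ circuit for the undirected one, by identifying opposite arcs. The upper bounds follow from Theorem \ref{thm:sim} with $L=n-1$, applied to the Bellman--Ford circuit.
\end{proof}

\section{Proofs for Section \ref{sec:tw}}

\begin{proof}[Proof of Lemma \ref{lem:route}]
By a \emph{model} of a graph $Y$ we mean a subgraph of $G$ consisting of disjoint trees $T_v$ for $v\in V(Y)$, and one \emph{link} edge between $T_u$ and $T_v$ for each $uv\in E(Y)$, pruned so that every leaf of a tree is an end of a link. A model of a 2-connected graph is 2-connected. Indeed, if we delete a vertex of $T_v$, the other trees remain connected to each other, and each remaining piece of $T_v$ has a link to one of them.

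Let $W$ be a model of the $M\times M$ grid. By Menger's theorem in $G+st$, there are two disjoint paths from $\{s,t\}$ to $W$, possibly trivial, which meet $W$ only in their ends $a$ and $b$. They do not use the edge $st$. Among three disjoint squares of side $4m+4$ in the grid, choose one whose trees contain neither $a$ nor $b$. Identify its central square of side $4m$ with $\Gamma$.

Let $Y$ be the large grid with all vertices of $\Gamma$ other than $s'$ and $t'$ deleted. It is 2-connected, since it is a union of unit squares connected through shared edges. Both $s'$ and $t'$ have degree two in $Y$. Prune $W$ to a model $W'$ of $Y$. This does not alter the trees containing $a$ and $b$.

In $W'$ there are two disjoint paths from $\{a,b\}$ to the two ends of the link for $s't'$. The pruned trees of $s'$ and $t'$ form a path of vertices of degree two in $W'$. So one of our two paths avoids $T_{t'}$ and the other avoids $T_{s'}$. Extend them to $s$ and $t$ by the first two paths, and add them to $T_{s'}$ and $T_{t'}$ respectively.

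We now have disjoint connected subgraphs for the vertices of $\Gamma$, where those for $s'$ and $t'$ each contain one terminal of $G$. Set their edges to 1, keep the links for $E(\Gamma)$ as variables, and set all other edges to 0.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rims}]
A rim contains three of the four edges of each of its tiles, so two rims with a common tile have a common edge. Also, every edge with both ends in inner tiles lies on some rim.

By a \emph{line} we mean all horizontal dominoes in one row of inner tiles, or all vertical dominoes in one column. A line is \emph{pure} if it has no dichromatic rim. All rims of a pure line have the same color, and any pure row has the same color as any pure column.

Suppose fewer than $m/4$ rims are dichromatic. There are $2m-2$ rows and $2m-2$ columns, so some row and some column are pure. Hence all pure lines have one color, say red. There are fewer than $m/4$ other lines, and their rims contain fewer than $16m$ edges per line. At most $64m$ edges have an end outside the inner tiles. So there are at most $4m^2+64m$ blue edges. For $m\ge11$ this is less than a third of the $32m^2-8m$ edges of $\Gamma$, a contradiction.
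\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bead}]
Both sides of the bead are non-empty and both colors occur. So there is a red edge $a$ on one side and a blue edge $b$ on the other. Suppose that $P_a$ and $P_b$ are accepted paths of the necklace through $a$ and $b$ respectively. The input formed from the red edges of $P_b$ and the blue edges of $P_a$ is accepted by both $g$ and $h$. But it is a subgraph of the necklace containing neither $a$ nor $b$, so it does not connect the terminals.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:neck}]
Let each cell other than the top right one independently choose its northern or eastern neighbor, uniformly among those that exist. This gives a spanning tree on the cells.

In the grid of tiles, start with the 4-cycle inside each cell. For each edge of the spanning tree, delete the two facing sides of the corresponding 4-cycles, and add the two edges which join their ends. Each such operation merges two different cycles, so the result is a Hamiltonian cycle on the tiles. It contains the top side of the top right cell. Removing this side leaves a Hamiltonian path $Q$ from the tile of $s'$ to the tile of $t'$.

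Next, let each inner tile independently point in one of the four directions, uniformly. \emph{Select} a domino if its tiles are consecutive on $Q$ and point at each other. The selected dominoes are disjoint, so $Q$ is divided into selected dominoes and single tiles.

Go through these pieces in order, starting at $s'$. Two disjoint edges of $\Gamma$ lead from the last tile of each piece to the next tile of $Q$. Keep one which does not start at the vertex where the piece was entered. Within a selected domino keep the rim, which passes through all eight of its vertices. Within a single tile keep a path from the entry to the exit, where the exit of the last tile is $t'$. This is a necklace whose beads are the rims of the selected dominoes.

The tiles of a given domino are consecutive on $Q$ with probability at least $1/2$, and this event is determined by the choice of at most one cell. So the domino is selected with probability at least $1/32$. The choice of a cell affects at most 8 dominoes, and the direction of a tile affects at most 4. Each domino therefore shares a random choice with at most $7+3+3=13$ others. From any $K$ dominoes we can greedily pick at least $K/14$ which depend on disjoint sets of random choices.
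\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
We may assume that $M$ is large. By Lemma \ref{lem:route} it suffices to consider a syntactically read-once circuit of size $S$ for $\CONN_\Gamma$, where $m=\Omega(M)$. Let $N=|E(\Gamma)|$, and apply Theorem \ref{thm:dec}(a) with $p=3$.

In each conjunction the factors depend on disjoint sets of at most $N/3$ edges. Put every remaining edge in a set by itself. Color these sets red, one at a time, until at least $N/3$ edges are red, and color the rest blue. At most $2N/3$ edges are red. Thus $\CONN_\Gamma$ is a disjunction of at most $(3S)^{12}$ products $g\wedge h$ as in Proposition \ref{prop:bead}, each with a coloring as in Lemma \ref{lem:rims}.

Draw a necklace from Lemma \ref{lem:neck}, and choose a side of each bead uniformly and independently. Fix one product, and put $\nu=m/(4\cdot14\cdot32)$. By Lemmas \ref{lem:rims} and \ref{lem:neck} and the Chernoff bound, there are at least $\nu/2$ dichromatic beads except with probability $e^{-\nu/8}$. By Proposition \ref{prop:bead}, the product accepts the chosen path with probability at most
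\[
e^{-\nu/8}+2^{-\nu/2}\le2e^{-\nu/8}.
\]
Some product always accepts it, so $(3S)^{12}\ge e^{\nu/8}/2$.
\end{proof}

\section{Proofs for Section \ref{sec:hier}}

\begin{proof}[Proof of Theorem \ref{thm:hier}]
\emph{The function.} Let $r=k+1$, and let $d$ be a power of two with $36r^2\le d<72r^2$. Take an $(n,d,\lambda)$-graph on a vertex set $V$ with $\lambda\le3\sqrt d\le d/(2r)$. Index the neighbors of each vertex $v$ as $v[a]$, for $a\in\mathbb F_d$, and fix distinct $\alpha_1,\dots,\alpha_r\in\mathbb F_d$.

The CNF $f$ has a clause for each pair $(i,u)$ with $1\le i\le r$ and $u\in V$. For each triple $e=(v,a,b)\in V\times\mathbb F_d^2$ there is a variable $x_e$, which occurs in the $r$ clauses
\[
(i,u_i(e)),\qquad\text{where } u_i(e)=v[a+b\alpha_i].
\]
Each clause also has a private variable which occurs nowhere else. So $N=nd^2+rn=O(r^4n)$, and the first part of the theorem holds.

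Call a set $M$ of triples a \emph{matching} if no two of its variables share a clause. Let $T_M$ consist of these variables and the private variables of all other clauses. Each clause contains exactly one variable of $T_M$, so $T_M$ is a minterm, and $|T_M|\le rn$.

\emph{The constraints.} Consider a semantically read-$k$ circuit of size $S$ for $f$. For each matching $M$ it produces a monomial $\mu$ with variable set $T_M$ and exponents at most $k$. Thus $\deg(\mu)\le r^2n$. Theorem \ref{thm:dec}(b) with $p=4r^4$ gives a list $(g_1,\dots,g_j)$ and a factorization $\mu=\mu_1\cdots\mu_j$ into implicants of degree at most $n/(4r^2)$. (Here we use $n>d>4r^2$.) We say that this list \emph{serves} $M$.

Fix a list which serves some matching. For each clause $C$, the input whose zeros are exactly the variables of $C$ is rejected by some factor. Fix one, and call its index $\chi(C)$ the color of $C$. Every implicant of $g_{\chi(C)}$ contains a variable of $C$.

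Each factor has an implicant with at most $n/(4r^2)$ variables, and for each $i$ a variable occurs in at most one clause of the form $(i,u)$. So for each color $\gamma$, the set $A_{i,\gamma}=\{u:\chi(i,u)=\gamma\}$ has size at most $n/(4r^2)$.

Call $e$ \emph{rainbow} if the $r$ clauses of $x_e$ have distinct colors. A matching $M$ served by our list contains no rainbow triple. Indeed, if $e\in M$ and $C$ is a clause of $x_e$, then $x_e$ is the only variable of $C$ in $T_M$, and so it divides $\mu_{\chi(C)}$. If $e$ were rainbow, $x_e$ would have exponent at least $r>k$ in $\mu$.

\emph{Most triples are rainbow.} Let $e=(v,a,b)$ be uniform. For $i\ne i'$, the vertices $u_i(e)$ and $u_{i'}(e)$ are independent uniform neighbors of $v$. Let $P$ be the adjacency matrix divided by $d$. Splitting each indicator vector into its constant part and the part orthogonal to it, the probability that the two clauses have the same color is
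\[
\frac1n\sum_\gamma\langle P\mathbf 1_{A_{i,\gamma}},P\mathbf 1_{A_{i',\gamma}}\rangle
\le\sum_\gamma\frac{|A_{i,\gamma}||A_{i',\gamma}|}{n^2}+\frac{\lambda^2}{d^2}\sum_\gamma\frac{\sqrt{|A_{i,\gamma}||A_{i',\gamma}|}}{n}
\le\frac1{4r^2}+\frac1{4r^2},
\]
where the last step uses the Cauchy--Schwarz inequality. Summing over fewer than $r^2/2$ pairs, $e$ is rainbow with probability at least $3/4$.

\emph{A random matching.} Draw $\lceil n/(4r)\rceil$ independent uniform triples, and keep each one which shares no clause with those kept before it. Each $u_i(e)$ is uniform on $V$, and fewer than $n/(4r)$ triples precede any draw. So, whatever the earlier draws were, a draw is discarded with probability at most $1/4$. It is therefore both kept and rainbow with probability at least $1/2$.

It follows that our list serves the resulting matching with probability at most $2^{-n/(4r)}$. Every matching is served by some list, so $(3S)^{16r^4}\ge2^{n/(4r)}$. Thus $\log_2(3S)\ge n/(64r^5)=\Omega(N/k^9)$.
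\end{proof}

\end{document}
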